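\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\pref}{\succsim}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Inclusion PSC in Participatory Budgeting:\\ A Proof without Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In participatory budgeting (PB), a community chooses which projects to pay for out of a common budget. Aziz and Lee proved that, for weighted voters with weak ordinal preferences, a feasible outcome satisfying Inclusion Proportionality for Solid Coalitions (IPSC) always exists and can be found in polynomial time. Their rule, PB-EAR, descends the preference lists one rank at a time, and their proof splits into cases according to the rank at which it stops. We give a shorter proof with neither ranks nor cases. It orders the projects by cost, breaking ties arbitrarily, and uses a one-sentence rule: repeatedly fund the most expensive project that can be paid for by the voters who like it at least as much as every cheaper unfunded project. The key step of the proof also holds for every execution of PB-EAR, so the original statement is recovered in full. For existence alone, with no polynomial bound on the running time, we give a second proof that uses no payments and extends to monotone subadditive costs and superadditive entitlements.
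\end{abstract}

\section{Introduction}

Participatory budgeting (PB) lets residents decide by vote how public money is spent. A basic concern is that a majority should not control the whole budget: a group that agrees on which projects are best should be able to direct its share of the money to them. For multi-winner elections with ranked ballots, this requirement is the \emph{proportionality for solid coalitions (PSC)} axiom of \citet{Dumm84}.

\citet{AzLe21} carried PSC over to PB with unequal project costs, unequal voter weights and ties in the preferences. Their main result is that one of the resulting axioms, \emph{Inclusion PSC (IPSC)}, can always be satisfied, and in polynomial time. They obtain it by showing that the \emph{PB Expanding Approvals Rule (PB-EAR)} satisfies IPSC (their Proposition~7).

PB-EAR maintains a rank counter and derives an approval profile from each value of the counter. Its analysis matches a coalition that supports a set $C'$ with the rank $|C'|$, and then treats two cases. If the rule gets past that rank, one counts the money left to the coalition. If the rule stops earlier, one also counts the money spent by the whole electorate. In this paper, we show that the counter, the approval profiles and the case distinction are all unnecessary.

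\paragraph{Contributions}
We reprove the existence and polynomial-time computability of IPSC outcomes, in the full model of Aziz and Lee, using a rule that we call \emph{Most Expensive First (MEF)} (Proposition~\ref{prop:mef}). MEF has a single kind of step, a purchase, and it stops exactly when no purchase is possible. Its analysis rests on one observation: every member of a solid coalition is willing to pay for the cheapest unfunded project in the set that the coalition supports. While the coalition can afford that project, the rule can neither stop nor spend the coalition's money on something that does not count as its representation.

We then check that PB-EAR has this last property too, which proves the statement about PB-EAR itself without cases (Proposition~\ref{prop:ear}). Finally, we show that, if only existence is wanted, payments can be dropped as well (Proposition~\ref{prop:exist}). That argument allows monotone subadditive costs and superadditive entitlements, but it does not give a polynomial-time algorithm.

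The original proof is already elementary, so the gain lies in needing fewer ingredients; Table~\ref{table:proofs} lists them. None of our proofs relies on an outside result.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Uses ranks & Uses payments & Polynomial time\\
\midrule
\citet{AzLe21} & yes & yes & yes\\
\textbf{Proposition~\ref{prop:mef}} & no & yes & yes\\
\textbf{Proposition~\ref{prop:exist}} & no & no & no\\
\bottomrule
\end{tabular}
\caption{Constructions of IPSC outcomes for PB with weak preferences.}
\label{table:proofs}
\end{table}

\section{Related Work}

PB-EAR extends the Expanding Approvals Rule (EAR) of \citet{AzLe20}. The analysis by \citet{AzLe21} is the only earlier proof of the general PB result that we know of; see \citet{RSM23} for a survey of the area. The inequality that closes our main proof, which bounds a coalition's spending by the cost of its representatives, is theirs. Our treatment of PB-EAR is a rearrangement of their argument. We describe voter weights as money, following \citet{PeSk20}.

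More is known for multi-winner voting, where all costs are equal. \citet{BrPe23} show that EAR satisfies a ranked version of priceability, and deduce from this an axiom, rank-PJR+, that implies IPSC. \citet{DePe24} prove that a version of the single transferable vote (STV) for weak orders satisfies generalised PSC. MEF borrows the classical reason why STV satisfies PSC, namely that the votes of a solid coalition gather on its last remaining candidate \citep[see, e.g.,][]{Tide95}. Indeed, MEF can be viewed as eliminating projects from the most expensive downwards, testing only the project that is about to be eliminated, and starting afresh after each purchase. Our contribution is the observation that this cost order handles unequal costs and indifferences at once.

The Solid Coalition Refinement rule \citep{ALP+25,KPS26} and the PACT rule \citep{KKPS26} satisfy IPSC in multi-winner voting. They also achieve committee monotonicity, and they are considerably more involved. PACT lets a voter pay for a candidate only if she weakly prefers it to everything outside a certain set. Our notion of backing has the same form, with the set read off from the cost order instead of being found by successive refinement. For PB, PACT satisfies a different axiom, IPSC up to one project, which its authors show can be incompatible with the axiom studied here.

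The construction behind Proposition~\ref{prop:exist} is the PB analogue of the Minimal Demand rule, which \citet{AzLe22}, building on \citet{Dumm84}, define for strict preferences and unit costs. They bound the size of its outcome by assigning a quota of voters to each winner. We instead charge sets of projects to disjoint coalitions, as in the analysis of the Greedy Cohesive Rule \citep{PPS21}. The coalitions are chosen by the greedy selection familiar from the Vitali covering lemma.

\section{Preliminaries}

We use the model of \citet{AzLe21}. A \emph{PB setting} consists of a set $N$ of $n$ voters, a set $C$ of $m$ projects, a cost $w(c)>0$ for each project, and a budget limit $L>0$. Each voter $i$ has a weak order $\pref_i$ over $C$ and a weight $b_i>0$, and the weights sum to $n$. For a set of projects $W$ and a set of voters $N'$, we write $w(W)=\sum_{c\in W}w(c)$ and $b(N')=\sum_{i\in N'}b_i$. An \emph{outcome} is a set $W\subseteq C$, and it is \emph{feasible} if $w(W)\le L$. Statements about running time assume rational input.

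Both MEF and PB-EAR give each voter $i$ a \emph{balance} $p_i$, initially $b_iL/n$. We write $p(N')=\sum_{i\in N'}p_i$. A group whose balances total at least $w(d)$ can \emph{buy} an unfunded project $d$. This means that $d$ is added to $W$ and the members of the group pay nonnegative amounts that sum to $w(d)$, with nobody paying more than her balance. The division of the cost is otherwise arbitrary. At all times,
\begin{equation}\label{eq:total}
L-w(W)=p(N)\ge 0,
\end{equation}
so every outcome obtained by purchases is feasible.

\section{Proportional Representation for Solid Coalitions}

IPSC protects groups of voters who agree on a set of best projects, even if they disagree about the order within that set.

\begin{definition}[Solid support]
A nonempty set of voters $N'$ \emph{solidly supports} a nonempty set of projects $C'$ if $c\pref_i d$ for all $i\in N'$, $c\in C'$ and $d\in C\setminus C'$. For such a pair, we put
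\[
\bar C'=\{d\in C : d\pref_i c \text{ for some } i\in N' \text{ and some } c\in C'\},
\]
leaving the dependence on $N'$ implicit.
\end{definition}

The funded projects in $\bar C'$ count as representatives of $N'$. The axiom says that the share of $N'$ must be too small to cover both these representatives and a further project from $C'$.

\begin{definition}[IPSC, \citealp{AzLe21}]\label{def:ipsc}
An outcome $W$ satisfies \emph{IPSC} if, whenever $N'$ solidly supports $C'$ and $c^*\in C'\setminus W$,
\[
w(c^*)+w(\bar C'\cap W)>b(N')L/n .
\]
\end{definition}

\begin{remark}
Aziz and Lee phrase the axiom in terms of $c^{(i,j)}$, the $j$-th project in the list of voter $i$ after her ties are broken. Different ways of breaking ties give projects between which she is indifferent. If $N'$ solidly supports $C'$ and $i\in N'$, her ties can be broken so that $C'$ comes first. Hence
\begin{equation}\label{eq:rank}
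d\pref_i c^{(i,|C'|)} \iff d\pref_i c \text{ for some } c\in C'.
\end{equation}
Thus $\bar C'$ is the set that appears in their definition. Moreover, $C'\setminus(\bar C'\cap W)=C'\setminus W$, and an empty $N'$ or $C'$ cannot give a violation. So Definition~\ref{def:ipsc} is exactly their axiom.
\end{remark}

\section{Computing Proportional Outcomes}

\subsection{Most Expensive First}

List the projects in order of nondecreasing cost, breaking ties arbitrarily once and for all. From now on, ``cheaper'' and ``more expensive'' mean earlier and later in this list. A voter \emph{backs} an unfunded project if she weakly prefers it to every cheaper unfunded project. An unfunded project is \emph{affordable} if the balances of its backers total at least its cost.

\begin{algorithm}[h]
\caption{Most Expensive First (MEF)}
\begin{algorithmic}[1]
\STATE $W\longleftarrow\emptyset$; $p_i\longleftarrow b_iL/n$ for all $i\in N$
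\WHILE{some project is affordable}
\STATE the backers of the most expensive affordable project buy it
\ENDWHILE
\RETURN $W$
\end{algorithmic}
\end{algorithm}

\begin{example}
Three voters of equal weight share a budget of $9$. Projects $a,b,c,d$ cost $2,3,4,6$, respectively, and the preferences are
\begin{align*}
1:&\quad d\succ a\succ b\succ c\\
2:&\quad d\succ b\sim c\succ a\\
3:&\quad c\succ b\succ a\succ d.
\end{align*}
Voters $1$ and $2$ back $d$ and spend all their money on it. Next, both $b$ and $c$ are backed by voters $2$ and $3$, who together hold $3$. They cannot afford $c$, so they buy $b$. The outcome is $\{b,d\}$.
\end{example}

\begin{proposition}\label{prop:mef}
In every PB setting, MEF returns a feasible outcome that satisfies IPSC. It can be run in polynomial time.
\end{proposition}

\begin{proof}
The output $W$ is feasible by~\eqref{eq:total}. Let $N'$ solidly support $C'$, and let $c^*\in C'\setminus W$. We claim:
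\begin{equation}\tag{$*$}\label{eq:key}
\parbox{0.8\linewidth}{\emph{Whenever $p(N')\ge w(c^*)$, there is a next purchase, and voters in $N'$ contribute to it only if the project bought lies in $\bar C'$.}}
\end{equation}
Indeed, let $c$ be the cheapest project of $C'$ that is unfunded at that moment. Every cheaper unfunded project lies outside $C'$, so all of $N'$ backs $c$. As $w(c)\le w(c^*)\le p(N')$, project $c$ is affordable. The rule therefore buys a project $d$ that equals $c$ or is more expensive than $c$. Every backer $i$ of $d$ has $d\pref_i c$, which proves~\eqref{eq:key}.

There are at most $m$ purchases. So, by~\eqref{eq:key}, there is a first moment (possibly the start) at which $p(N')<w(c^*)$, and up to that moment $N'$ has paid only for projects in $\bar C'\cap W$. At that moment,
\[
b(N')L/n-w(\bar C'\cap W)\le p(N')<w(c^*),
\]
which is the inequality required by IPSC.

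As for the running time, all backers can be found with $O(nm^2)$ comparisons per round. Let the backers pay in turn, each giving the smaller of her balance and the amount still due. Then all balances lie in $[0,L]$ and keep the common denominator of the costs and initial balances, so they have polynomial size.
\end{proof}

\subsection{Expanding Approvals}

Proposition~\ref{prop:mef} settles existence and computation. We now recover the guarantee for the particular rule of Aziz and Lee. After its voter weights are multiplied by $L/n$, that rule reads as follows.\footnote{The loop condition in their Algorithm~1 is printed with ``no'' where ``some'' is meant. We use the stopping condition from their proof. As in that proof, reweighting neither raises a weight nor makes it negative.}

\begin{definition}[PB-EAR, \citealp{AzLe21}]
Start with $W=\emptyset$ and $j=1$. Say that voter $i$ \emph{approves} $d$ if $d\pref_i c^{(i,j)}$. Repeat the following step while some unfunded project costs at most $L-w(W)$: if some unfunded project can be bought by its approvers, choose any such project and let them buy it; otherwise, increase $j$ by one.
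\end{definition}

The second paragraph of the proof above uses nothing about MEF except~\eqref{eq:key}. It is therefore enough to verify~\eqref{eq:key} for PB-EAR, which takes a few lines in the appendix.

\begin{proposition}[\citealp{AzLe21}]\label{prop:ear}
In every PB setting, every execution of PB-EAR stops after fewer than $2m$ steps and returns a feasible outcome that satisfies IPSC.
\end{proposition}

The next example shows that MEF is not an instance of PB-EAR.

\begin{example}\label{ex:differ}
Two voters of equal weight share a budget of $1$. Four projects of cost $1$ are listed in the order $a,b,c,d$, and the preferences are
\begin{align*}
1:&\quad b\succ d\succ a\succ c\\
2:&\quad c\succ d\succ a\succ b.
\end{align*}
A purchase needs both voters. PB-EAR must return $\{d\}$, which it buys at $j=2$. The only project that both voters back is $a$, so MEF returns $\{a\}$.
\end{example}

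Both voters in Example~\ref{ex:differ} prefer $d$ to $a$. We offer MEF as a means of proof, and do not claim that it is a better voting rule than PB-EAR.

\section{Special Focus on Existence}

If running time is not a concern, one can simply repair the violations of IPSC one at a time, taking smaller supported sets first. The axiom then holds by construction, and only feasibility needs an argument. The idea is that the share of the last coalition served covers its own project, together with every project added for a coalition that overlaps it. One removes that coalition and repeats.

Since no cost is ever divided among voters, neither costs nor shares have to be additive. For instance, two projects may be cheaper together than apart. Call $w:2^C\to\mathbb{R}_{\ge0}$ \emph{monotone and subadditive} if $w(\emptyset)=0$ and $w(A)\le w(A\cup B)\le w(A)+w(B)$ for all $A,B\subseteq C$. Call an entitlement function $e:2^N\to\mathbb{R}_{\ge0}$ \emph{superadditive} if $e(S)+e(T)\le e(S\cup T)$ for all disjoint $S,T\subseteq N$.

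\begin{proposition}\label{prop:exist}
Suppose voters have weak preferences, $w$ is monotone and subadditive, and $e$ is superadditive with $e(N)=L$. Then there is an outcome $W$ with $w(W)\le L$ such that
\[
w\big(\{c^*\}\cup(\bar C'\cap W)\big)>e(N')
\]
whenever $N'$ solidly supports $C'$ and $c^*\in C'\setminus W$.
\end{proposition}

With additive costs and $e(N')=b(N')L/n$, this says that a feasible IPSC outcome exists. The proof is in the appendix.

\section{Conclusion}

We gave a short proof that IPSC outcomes exist and can be computed in polynomial time in PB with weighted voters and weak preferences. Sorting the projects by cost replaces the expansion of approvals, and the single property~\eqref{eq:key} accounts for both MEF and PB-EAR. Existence alone needs no payments and holds for monotone subadditive costs and superadditive entitlements. We leave open which non-additive costs also admit a polynomial-time algorithm.

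\begin{thebibliography}{13}

\bibitem[Aziz et~al.(2025)]{ALP+25}
Aziz, H.; Lederer, P.; Peters, D.; Peters, J.; and Ritossa, A. 2025.
Committee Monotonicity and Proportional Representation for Ranked Preferences.
In \emph{Proceedings of the 26th ACM Conference on Economics and Computation (EC)}. arXiv:2406.19689.

\bibitem[Aziz and Lee(2020)]{AzLe20}
Aziz, H.; and Lee, B.~E. 2020.
The Expanding Approvals Rule: Improving Proportional Representation and Monotonicity.
\emph{Social Choice and Welfare} 54(1): 1--45.

\bibitem[Aziz and Lee(2021)]{AzLe21}
Aziz, H.; and Lee, B.~E. 2021.
Proportionally Representative Participatory Budgeting with Ordinal Preferences.
In \emph{Proceedings of the 35th AAAI Conference on Artificial Intelligence (AAAI)}. arXiv:1911.00864.

\bibitem[Aziz and Lee(2022)]{AzLe22}
Aziz, H.; and Lee, B.~E. 2022.
A Characterization of Proportionally Representative Committees.
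\emph{Games and Economic Behavior} 133. arXiv:2002.09598.

\bibitem[Brill and Peters(2023)]{BrPe23}
Brill, M.; and Peters, J. 2023.
Robust and Verifiable Proportionality Axioms for Multiwinner Voting.
In \emph{Proceedings of the 24th ACM Conference on Economics and Computation (EC)}. arXiv:2302.01989.

\bibitem[Delemazure and Peters(2024)]{DePe24}
Delemazure, T.; and Peters, D. 2024.
Generalizing Instant Runoff Voting to Allow Indifferences.
In \emph{Proceedings of the 25th ACM Conference on Economics and Computation (EC)}. arXiv:2404.11407.

\bibitem[Dummett(1984)]{Dumm84}
Dummett, M. 1984.
\emph{Voting Procedures}. Oxford University Press.

\bibitem[Ka{\'z}mierowski et~al.(2026)]{KKPS26}
Ka{\'z}mierowski, S.; Kwacz, G.; Papasotiropoulos, G.; and Skowron, P. 2026.
A Polynomial-Time Proportional and Committee-Monotone Rule for Ranked Ballots with Ties and General Constraints.
arXiv:2612.41297.

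\bibitem[Kwacz et~al.(2026)]{KPS26}
Kwacz, G.; Papasotiropoulos, G.; and Skowron, P. 2026.
Proportionality in Elections under Feasibility Constraints and Ranked Ballots: The Solid Coalition Refinement Rule.
arXiv:2611.10229.

\bibitem[Peters et~al.(2021)]{PPS21}
Peters, D.; Pierczy{\'n}ski, G.; and Skowron, P. 2021.
Proportional Participatory Budgeting with Additive Utilities.
In \emph{Advances in Neural Information Processing Systems 34 (NeurIPS)}. arXiv:2008.13276.

\bibitem[Peters and Skowron(2020)]{PeSk20}
Peters, D.; and Skowron, P. 2020.
Proportionality and the Limits of Welfarism.
In \emph{Proceedings of the 21st ACM Conference on Economics and Computation (EC)}.

\bibitem[Rey et~al.(2023)]{RSM23}
Rey, S.; Schmidt, F.; and Maly, J. 2023.
The (Computational) Social Choice Take on Indivisible Participatory Budgeting.
arXiv:2303.00621.

\bibitem[Tideman(1995)]{Tide95}
Tideman, N. 1995.
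The Single Transferable Vote.
\emph{Journal of Economic Perspectives} 9(1): 27--38.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:ear}}

\begin{proof}
At $j=m$ every voter approves every project, so by~\eqref{eq:total} the loop condition guarantees a purchase. Hence there are at most $m-1$ increments and at most $m$ purchases. The output is feasible by~\eqref{eq:total}.

Let $N'$ solidly support $C'$, and let $c^*\in C'$ be a project that is never funded. Balances only decrease, so $p(N')\ge w(c^*)$ holds during an initial part of the execution. During that part, the rule cannot stop, because $w(c^*)\le p(N)$ and $p(N)$ is the unspent budget. Nor can it raise $j$ above $|C'|$, because at $j=|C'|$ all of $N'$ approves $c^*$, by~\eqref{eq:rank}. So there is a next purchase, and it is made with $j\le|C'|$. By~\eqref{eq:rank} again, a project that a voter in $N'$ approves at such a $j$ lies in $\bar C'$. This is~\eqref{eq:key}, and IPSC follows by the second paragraph of the proof of Proposition~\ref{prop:mef}.
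\end{proof}

\subsection*{Proof of Proposition~\ref{prop:exist}}

\begin{proof}
List all triples $(N',C',c^*)$ such that $N'$ solidly supports $C'$ and $c^*\in C'$, in order of nondecreasing $|C'|$. Starting from $W=\emptyset$, go through the list once. Add $c^*$ to $W$ \emph{on behalf of} $N'$ if, at that moment,
\begin{equation}\label{eq:repair}
c^*\notin W\quad\text{and}\quad w\big(\{c^*\}\cup(\bar C'\cap W)\big)\le e(N').
\end{equation}
Since $W$ only grows and $w$ is monotone, no triple satisfies~\eqref{eq:repair} at the end. It remains to prove feasibility.

For $T\subseteq N$, let $W_T$ be the set of projects added on behalf of subsets of $T$. We show that $w(W_T)\le e(T)$ by induction on $|T|$. This is clear if $W_T=\emptyset$, and in particular if $T=\emptyset$. Otherwise, let $(N',C',c^*)$ be the triple that added the last project of $W_T$.

Any other project $d\in W_T\setminus W_{T\setminus N'}$ was added by an earlier triple $(N'',C'',d)$ such that $N''$ shares a voter $i$ with $N'$. As $|C''|\le|C'|$, either $C''=C'$, so that $d\in C'$, or there is some $c\in C'\setminus C''$, so that $d\pref_i c$. Thus $d\in\bar C'$, and $d$ was already in $W$ when $c^*$ was added. Now~\eqref{eq:repair} and monotonicity give $w(W_T\setminus W_{T\setminus N'})\le e(N')$. Since $N'$ is a nonempty subset of $T$, the induction hypothesis applies to $T\setminus N'$, and
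\[
w(W_T)\le w(W_T\setminus W_{T\setminus N'})+w(W_{T\setminus N'})\le e(N')+e(T\setminus N')\le e(T).
\]
Taking $T=N$ gives $w(W)\le L$.
\end{proof}

\end{document}
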